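# MARKOV DECISION PROCESSES WITH A HARD BUDGET: HORIZON-FREE LEARNING WITH UNKNOWN COST DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motivated by agents that must finish within a token or time limit, we study learning in tabular Markov decision processes (MDPs) with terminal states and a hard budget. Each action incurs a nonnegative random cost, whose joint law with the next state is arbitrary and unknown. We assume that every policy ends almost surely. Rewards are nonnegative and known at planning time, the terminal payoff is nondecreasing in the remaining budget, and optimal values are at most one. With $S$ states and $A$ actions, we prove that $\widetilde O(SA/\varepsilon^2+S^8A^2/\varepsilon)$ episodes suffice to learn a policy that is $\varepsilon$-optimal simultaneously at every budget up to the training budget. The bound has no dependence, even logarithmic, on the budget, the termination time or the cost distributions. With $S^2A/\varepsilon^2$ as the leading term, one data set serves all such objectives at once. Both leading terms are optimal up to logarithms. Without monotonicity of the payoff, no budget-free bound exists. Our guarantees count episodes, and do not bound transitions or computation.

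## 1 INTRODUCTION

An agent that reasons or calls tools spends a random number of tokens on each decision, and it fails if its allowance runs out. Anonymous (2027) study this kind of policy-dependent horizon through undiscounted MDPs with terminal states. They observe that adding the remaining budget to the state forces every policy to terminate. They show that expected return and expected length are linear in the occupancy measure, and they analyze natural policy gradient with exact advantages. Their rate is quadratic in $T_{\max}$, the largest expected termination time of any policy.

This leaves open how much a long, policy-dependent horizon costs when the environment must be learned. Success within a budget depends on the whole distribution of the total cost, so expected costs are not enough. Treating the budget as part of the state multiplies the number of states by about $B$ for integer costs and budget $B$. For continuous costs it makes the state space infinite.

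The closest results concern horizon-free reinforcement learning, where every step costs exactly one unit. Wang et al. (2020) obtained logarithmic dependence on the horizon. Li et al. (2021) removed it at a price exponential in $S$, and Zhang et al. (2022) gave a polynomial bound. Zhou et al. (2026) reached regret $\widetilde O(\sqrt{SAK})$ over $K$ episodes, plus a horizon-free polynomial term. In all of these works the budget is a known clock. For reward-free exploration (Jin et al., 2020), Zhang et al. (2021) obtained $S^2A/\varepsilon^2$ episodes up to factors polylogarithmic in the horizon.

Random costs appear in stochastic shortest path learning (Cohen et al., 2021; Tarbouriech et al., 2021), but there the objective is their expected sum. Risk-sensitive learning treats nonlinear functions of the sum by augmenting the state (Bastani et al., 2022; Wang et al., 2023), with bounds that depend on the horizon. We know of no horizon-free guarantee for a hard budget with unknown cost distributions.

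We give one with the optimal leading term. Assume almost sure termination and the reward conditions stated in the abstract. Our contributions are as follows:

- We bound the expected total variation of the value process by $O(S)$ under arbitrary nonnegative costs. This gives a simulation lemma that needs no smoothness or discretization of the costs (Section 3).
- We construct an exploration algorithm whose number of episodes is independent of $B$ and $T_{\max}$ (Theorem 1).
- We prove that $\widetilde O(SA/\varepsilon^2+S^8A^2/\varepsilon)$ episodes suffice for one objective and all budgets up to $B$. For all objectives simultaneously, $\widetilde O(S^2A/\varepsilon^2+S^8A^2/\varepsilon)$ suffice (Theorem 2). The case $B=\infty$, which is the setting of Anonymous (2027), is included.
- We show that the leading terms cannot be improved beyond logarithms, and that nonmonotone payoffs can force $\Omega(\log B)$ episodes (Section 6).

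Several ingredients have precedents. Collecting samples with stationary policies, computed from multiplicatively accurate transition estimates, follows Li et al. (2021) and Zhang et al. (2022). Variation bounds for value functions were used for unit costs by Zhang et al. (2024). The inverse-count exploration reward follows Ménard et al. (2021), and the comparison with the true optimal value follows Azar et al. (2017).

Random costs create two further difficulties. The model is nonparametric, so uniform confidence bounds normally involve the logarithm of the number of transitions. Also, one transition may consume almost the whole budget, so no fixed share of an episode can be reserved for exploration.

## 2 PRELIMINARIES

**Notation.** We write $\alpha f$ for the integral of $f$ under $\alpha$, and $x_+=\max\{x,0\}$, $x_-=(-x)_+$. The notation $\widetilde O$ hides only powers of $\log(SA/(\varepsilon\delta))$, where $\delta$ is the failure probability. Define
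$$\Gamma(x):=x^2+|x|/S.$$

**Markov decision processes with a budget.** The state space $\mathcal S$ has $S$ elements. It consists of non-terminal states $\mathcal X$ and terminal states $\mathcal S_\perp$, both nonempty. There are $A$ actions. Playing a pair $e=(s,a)$ with $s\in\mathcal X$ produces an outcome $(y,c)\in\mathcal O:=\mathcal S\times[0,\infty)$ with law $\alpha_e$. Here $y$ is the next state and $c$ is the cost.

The configuration at time $t$ is $z_t=(s_t,b_t)$, where $b_{t+1}=b_t-c_t$. We write $e_t=(s_t,a_t)$. The episode ends at
$$T:=\inf\{t:s_t\in\mathcal S_\perp\text{ or }b_t<0\}.$$
Policies may randomize and use the whole history. The symbol $\mathbb E_t$ denotes conditioning on the history up to and including $a_t$.

The learner runs episodes from $(s_0,B)$, with $B\in[0,\infty]$, and observes all outcomes. It does not know the laws $\alpha_e$. An unknown initial distribution can be modeled with one extra state.

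**Assumption 1.** *Under every policy and from every $(s,b)$ with $b\le B$, we have $T<\infty$ almost surely.*

For finite $B$, this holds if every pair has a positive probability of incurring a positive cost. For $B=\infty$, it says that all policies are proper.

**Tasks.** A *task* consists of rewards $r(s,a)\ge0$ and a terminal payoff $u(s,b)\in[0,1]$. The payoff is nondecreasing in $b$ and zero for $b<0$. For finite $b\le B$, let
$$V^\pi(s,b):=\mathbb E\Big[\sum_{t<T}r(e_t)+u(z_T)\Big],\qquad V^\star:=\sup_\pi V^\pi .$$
The task is *normalized* if $V^\star\le1$ everywhere. For example, $r=0$ and $u(s,b)=\mathbb 1\{s=\text{goal},\,b\ge0\}$ give the probability of success within the budget. Unit costs give finite-horizon MDPs with time-homogeneous transitions.

Value iteration from zero shows that $V^\star$ is nondecreasing in $b$ and solves the Bellman equation. For a normalized task, Assumption 1 implies that its greedy policy $\pi^\star$ is optimal.

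**Restrictions.** A *restriction* consists of a set $\mathcal D\subseteq\mathcal X$ and caps $\beta(s)\in[0,\infty]$, with $\beta=\infty$ outside $\mathcal D$. It treats states outside $\mathcal D$ as terminal and updates the budget by
$$b_{t+1}=\min\{b_t-c_t,\ \beta(s_{t+1})\}.$$
A restricted episode ends no later than the real one, so the learner can run it. The original process has $\mathcal D=\mathcal X$ and $\beta\equiv\infty$.

A function on $\mathcal O$ is *monotone* if it is nonincreasing in $c$ for each $y$. If $V$ is nondecreasing in the budget, then
$$V[b](y,c):=V\big(y,\min\{b-c,\beta(y)\}\big)$$
is monotone.

## 3 POLICY EVALUATION AND THE VARIATION OF THE VALUE PROCESS

The results of this section hold in every restriction and from every starting configuration. We write $V_t=V(z_t)$.

A bounded martingale can have arbitrarily large total variation. A value process cannot, because it moves among at most $S$ curves that all decrease as the budget is spent.

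**Lemma 1.** *Let $V$ take values in $[0,1]$ and be nondecreasing in the budget. Put $\Delta_t=V_{t+1}-V_t$. For every policy and stopping time $\sigma\le T$,*
$$\mathbb E\sum_{t<\sigma}\Gamma(\Delta_t)\le4\Big(V_0+\mathbb E\sum_{t<\sigma}(\mathbb E_t\Delta_t)_+\Big).$$

The proof is in Appendix A.1.

An *empirical model* assigns to each pair $e$ the empirical law $\widehat\alpha_e$ of $M(e)$ outcomes. If $M(e)=0$, it assigns an arbitrary point mass. Given any task, let $\widehat V$ equal $u$ at ended configurations. Elsewhere, let it be the least nonnegative solution of
$$\widehat V(s,b)=\min\Big\{1,\ \max_a\big(r(s,a)+\widehat\alpha_{s,a}\widehat V[b]\big)\Big\}.\tag{1}$$
Iteration from zero shows that $\widehat V$ exists and is nondecreasing in $b$. Let $\widehat\pi$ choose a maximizing action in Eq. 1.

**Definition 1.** *The model is $(\theta,\tau)$-accurate if, for every pair with $M(e)\ge1$, every monotone $f:\mathcal O\to[0,1]$ and every $m\in[0,1]$,*
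$$|(\widehat\alpha_e-\alpha_e)f|\le\theta\,\alpha_e\Gamma(f-m)+\frac{\tau}{8M(e)}.$$

Given $\tau$, set $w(e)=\min\{1,\tau/M(e)\}$, with $w(e)=1$ if $M(e)=0$. From now on, $\sigma$ is the first $t<T$ with $\sum_{j\le t}w(e_j)\ge1$, or $T$ if there is none. Define the *uncertainty* and the *model error* of a policy by
$$U^\pi:=\mathbb E\min\Big\{1,\sum_{t<T}w(e_t)\Big\},\qquad \Xi^\pi:=\mathbb E\sum_{t<\sigma}\big|(\widehat\alpha_{e_t}-\alpha_{e_t})\widehat V[b_t]\big|.$$
Both expectations are under the true dynamics.

**Lemma 2 (Simulation lemma).** *Suppose that Assumption 1 holds and that the model is $(\theta,\tau)$-accurate with $\theta\le1/32$.*

*(a) For every task and policy, $\Xi^\pi\le8\theta\widehat V_0+U^\pi/4$.*

*(b) For every normalized task,*
$$V_0^\star\le\widehat V_0+\Xi^{\pi^\star}+U^{\pi^\star},\qquad V_0^{\widehat\pi}\ge\widehat V_0-\Xi^{\widehat\pi}-U^{\widehat\pi}.$$

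*(c) For the task $(r,u)=(w,0)$, we have $\sup_\pi U^\pi\le2\widehat V_0$ and $U^{\widehat\pi}\ge\widehat V_0/3$.*

We give the proof in Appendix A.2.

## 4 ESTIMATING TRANSITIONS AND COSTS

In this section and the next, fix $\varepsilon\in(0,1/32]$ and $\delta\in(0,1)$. Set
$$\bar K=\big\lceil SA/(\varepsilon\delta)\big\rceil^{C},\qquad \iota=C_0\log^2\bar K,$$
where first $C_0$ and then $C$ are chosen as sufficiently large absolute integers.

The number of samples of a pair may be arbitrarily large, so the next lemma must avoid any logarithm of the sample size. Its second part saves a factor $S$ in the last term for functions close to the true optimal value.

**Lemma 3.** *Fix a normalized task in the original process. Let $\widehat\alpha$ be the empirical law of $N\ge1$ independent draws from any law $\alpha$ on $\mathcal O$. With probability at least $1-\bar K^{-3}$, the following hold for all monotone $f:\mathcal O\to[0,1]$ and all $m\in[0,1]$, where $\Delta=f-m$.*

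*(a) For all $\theta\in[\varepsilon,1/32]$,*
$$|(\widehat\alpha-\alpha)f|\le\theta\,\alpha\Gamma(\Delta)+\frac{S\iota}{8\theta N}.$$

*(b) Suppose that $S\varepsilon\le1$. For all finite $b\in[0,B]$ and $m^\star\in[0,1]$, with $\Delta^\star=V^\star[b]-m^\star$,*
$$|(\widehat\alpha-\alpha)f|\le2\varepsilon\,\alpha\big(\Gamma(\Delta)+\Gamma(\Delta^\star)\big)+S\varepsilon\,\alpha\Psi(\Delta,\Delta^\star)+\frac{\iota}{\varepsilon N},$$
*where $\Psi(x,x'):=|x-x'|\,\mathbb 1\{|x|+|x'|\ge S^{-2}\}$.*

The proof is in Appendix B.

## 5 EXPLORATION FOR MDPS WITH A BUDGET

Repeatedly maximizing the uncertainty doubles the sample counts, but the number of doublings can be logarithmic in the horizon. We skip most of them by looping on one pair for the rest of an episode.

For this to work, the loop must begin with as much budget as any policy is likely to bring to that state. We therefore settle states one at a time, as in Dijkstra's algorithm, using a quantile of the remaining budget as the priority. We describe the algorithm for finite $B$. If $B=\infty$, it runs with budget and costs treated as zero, but still stores the observed costs.

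### 5.1 Batches, probes and loops

**Batches.** A batch for $e$ is a list of outcomes whose length is fixed before its first entry is drawn. A full batch is *installed* at the end of the episode: it defines $\widehat\alpha_e$ and $M(e)$. Initially $M\equiv0$. Each pair has an open *doubling batch* of length $\max\{1,2M(e)\}$, which is replaced by an empty one whenever $M(e)$ changes.

**Probes.** Given a restriction and $\tau$, the *probe value* is $\widehat V(s_0,B)$ for the task $(w,0)$. A *probe* runs the corresponding policy $\widehat\pi$ and adds its outcomes to the doubling batches, ignoring any surplus. After the restricted episode ends, the real episode is finished arbitrarily.

**Labels.** Once a state $s$ has been settled with cap $\beta(s)$, every later outcome $(y,c)$ of every pair receives a random *$s$-label*. Using independent randomness, the label is $\dagger$ with probability
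$$\ell_s(y,c)=\begin{cases}1,&y\in\mathcal S_\perp,\\ \min\{1,c/\beta(s)\},&y\in\mathcal X,\end{cases}$$
and is $y$ otherwise. Here $0/0=0$, and $c/0=\infty$ for $c>0$. Labels do not affect the episode.

An *edge* $(s,e,x)$ is *known* once $x$ has appeared as an $s$-label of $e$. Let $G(s,e,x)$ be the position of its first appearance among the $s$-labels of $e$.

**Loops.** For settled $s$, form an MDP $\widehat p^{\,s}$ on $\mathcal X\cup\{\dagger\}$. A pair $e$ moves along its known edges with probabilities proportional to $1/G(s,e,x)$. A pair with no known edge moves to $s$.

For $e=(s,a)$, let $\widehat q(e)$ be the least probability in this MDP of hitting $\dagger$ before returning to $s$, after playing $e$. The *loop policy* for $e$ plays $a$ at $s$ and follows a deterministic stationary minimizer elsewhere. Define
$$R=\bar K^{4S},\qquad L(e)=\Big\lfloor\frac1{8R\,\widehat q(e)}\Big\rfloor\in\{0,1,\dots,\infty\}.$$
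These objects are updated between episodes.

### 5.2 The algorithm

Let $\tau_1=32S\iota$ and $\rho=\varepsilon/(11S^2)$. The algorithm takes a parameter $\tau\in[\tau_1,S\iota/\varepsilon]$.

**Stage 1.** Start with $\mathcal D=\{s_0\}$ and $\beta(s_0)=B$. The state $s_0$ is settled, and its *access policy* is empty. Repeatedly apply the first applicable rule, using the current restriction and the parameter $\tau_1$.

1. *Loop.* Suppose that some $e=(s,a)$ with $s\in\mathcal D$ has $M(e)<L(e)$. Run the access policy of $s$. If it reaches $s$ with budget at least $\beta(s)$, follow the loop policy until the real episode ends. Otherwise finish arbitrarily. If $L(e)<\infty$, use the loop to fill a new batch of length $L(e)$ for $e$, and discard that batch if it is not full.
2. *Probe.* If the probe value exceeds $\rho$, run a probe.
3. *Settle.* For each $s\in\mathcal X\setminus\mathcal D$, find the largest $x_s\ge0$ for which the task $r=0$, $u(y,b)=\mathbb 1\{y=s,\ b\ge x_s\}$ has $\widehat V(s_0,B)\ge5\rho$. If no $x_s$ exists, end Stage 1. Otherwise settle a state with the largest $x_s$: add it to $\mathcal D$ and set $\beta(s)=x_s$. Its access policy is the policy $\widehat\pi$ just computed, with the restriction used to compute it.

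The maxima in Rule 3 are attained, because only finitely many budgets in $[0,B]$ are reachable in an empirical model.

**Stage 2.** In the original process, run probes with parameter $\tau$ until the probe value is at most $6\varepsilon$.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix a normalized task. With probability at least $1-\delta$, the algorithm stops after*
$$O\Big(\frac{(S^8A^2\iota+SA\tau)\log\bar K}{\varepsilon}\Big)$$
*episodes, and every installed batch satisfies the conclusions of Lemma 3. On the same event, the final model with parameter $\tau$ satisfies $U^\pi(s_0,b)\le12\varepsilon$ for every policy $\pi$ and every finite $b\in[0,B]$.*

The proof can be found in Appendix C.

## 6 SAMPLE COMPLEXITY FOR MDPS WITH A BUDGET

We now state the main result. The learner explores without seeing the task and then solves Eq. 1.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\varepsilon,\delta\in(0,1)$ and $B\in[0,\infty]$. Consider the guarantee*
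$$V^\star(s_0,b)-V^{\widehat\pi}(s_0,b)\le\varepsilon,\qquad|\widehat V(s_0,b)-V^\star(s_0,b)|\le\varepsilon\quad\text{for all finite }b\in[0,B].\tag{2}$$
*With parameters depending only on $S,A,\varepsilon,\delta$, the algorithm of Section 5 achieves each of the following.*

*(a) For any fixed normalized task, Eq. 2 holds with probability at least $1-\delta$ after*
$$O\Big(\Big(\frac{SA}{\varepsilon^2}+\frac{S^8A^2}{\varepsilon}\Big)\log^3\frac{SA}{\varepsilon\delta}\Big)\ \text{episodes}.$$

*(b) With probability at least $1-\delta$, Eq. 2 holds for all normalized tasks simultaneously after*
$$O\Big(\Big(\frac{S^2A}{\varepsilon^2}+\frac{S^8A^2}{\varepsilon}\Big)\log^3\frac{SA}{\varepsilon\delta}\Big)\ \text{episodes}.$$

We give the proof in Appendix D.

**Remark 1.** *For the success task, part (a) estimates the whole curve of optimal success probability against budget in the supremum norm. It also gives one budget-aware policy that nearly attains every point of the curve. With a single action and a single step, this is uniform estimation of a distribution function. The theorem shows that such a distribution-free guarantee survives control and arbitrarily long cycles.*

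**Proposition 1.** *Consider learners that use at most $K$ episodes and return a policy that is $\varepsilon$-optimal at $(s_0,B)$ with probability at least $7/8$.*

*(a) For $S\ge4$, $A\ge2$ and $\varepsilon\le1/32$, the success task requires $K=\Omega(SA/\varepsilon^2)$ in the worst case.*

*(b) If the known payoff need not be monotone, then for arbitrarily large $B$ the worst case requires $K=\Omega(\log B)$, even with $S=A=2$ and $\varepsilon=1/8$.*

The proof is in Appendix E. Part (a) is the standard bandit lower bound. For Theorem 2(b), the reward-free lower bound of Jin et al. (2020) applies with unit costs, after dividing rewards by the horizon. It gives $\Omega(S^2A/\varepsilon^2)$ when $A\ge2$, $S$ is large relative to $\log A$, and $\varepsilon$ is small.

We have not optimized the term $S^8A^2/\varepsilon$. Episodes can be long, and we do not claim that Eq. 1 can be solved exactly in polynomial time.

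## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A PROOFS FOR SECTION 3

All telescoping and rearrangement below is done first at $\sigma\wedge k$. We then let $k\to\infty$, using monotone or bounded convergence.

### A.1 Proof of Lemma 1

Let $d_t=(\mathbb E_t\Delta_t)_+$ and $D=\mathbb E\sum_{t<\sigma}d_t$. For $x\in\mathcal X$, define
$$Z_t^x=\min\{V_t,\ V(x,b_t)\}.$$
Since $b_{t+1}\le b_t$, we have $Z^x_{t+1}\le\min\{V_{t+1},V(x,b_t)\}$. Jensen's inequality gives $\mathbb E_tZ^x_{t+1}\le Z_t^x+d_t$. For $x=s_t$, we have the stronger bound
$$\mathbb E_tZ_{t+1}^x\le\mathbb E_t\min\{V_{t+1},V_t\}=Z^x_t-\mathbb E_t(\Delta_t)_-.$$
Sum over $x$ and $t<\sigma$, using $0\le Z^x_t\le V_t$. This gives $\mathbb E\sum_{t<\sigma}(\Delta_t)_-\le SV_0+(S-1)D$. Since $|\Delta|=2\Delta_-+\Delta$,
$$\mathbb E\sum_{t<\sigma}|\Delta_t|\le2S(V_0+D).$$

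Also, $\mathbb E_t(1-V_{t+1})^2-(1-V_t)^2\ge\mathbb E_t\Delta_t^2-2d_t$. Hence
$$\mathbb E\sum_{t<\sigma}\Delta_t^2\le1-(1-V_0)^2+2D\le2(V_0+D).$$
The two bounds prove the lemma. ∎

### A.2 Proof of Lemma 2

Both $\mathbb P(\sigma<T)$ and $\mathbb E\sum_{t<\sigma}w(e_t)$ are at most $U^\pi$. For $t<\sigma$ we have $w(e_t)<1$, so $w(e_t)=\tau/M(e_t)$.

(a) Eq. 1 implies $\widehat V_t\ge\widehat\alpha_{e_t}\widehat V[b_t]$ for every action. The upward drift of $\widehat V_t$ is therefore at most the $t$-th summand of $\Xi^\pi$. Lemma 1 gives
$$\mathbb E\sum_{t<\sigma}\Gamma(\widehat V_{t+1}-\widehat V_t)\le4(\widehat V_0+\Xi^\pi).\tag{3}$$
Apply accuracy with $m=\widehat V_t$ to get $\Xi^\pi\le4\theta(\widehat V_0+\Xi^\pi)+U^\pi/8$. Rearranging proves (a).

(b) Under $\widehat\pi$, we have $\widehat V_t\le r(e_t)+\widehat\alpha_{e_t}\widehat V[b_t]$. Under any policy, the reverse inequality holds before the first time $\nu$ at which $\widehat V_\nu=1$. Telescoping gives, for every task,
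$$\widehat V_0\le\mathbb E^{\widehat\pi}\Big[\sum_{t<\sigma}r(e_t)+\widehat V_\sigma\Big]+\Xi^{\widehat\pi},\tag{4}$$
$$\widehat V_0\ge\mathbb E^{\pi}\Big[\sum_{t<\sigma\wedge\nu}r(e_t)+\widehat V_{\sigma\wedge\nu}\Big]-\Xi^{\pi}.\tag{5}$$
The expectation in Eq. 4 is at most $V_0^{\widehat\pi}+\mathbb P(\sigma<T)$, which proves the second inequality of (b).

For the first, compare Eq. 5 with the identity $V_0^\star=\mathbb E^{\pi^\star}[\sum_{t<\sigma\wedge\nu}r(e_t)+V^\star_{\sigma\wedge\nu}]$. Normalization gives $V^\star_{\sigma\wedge\nu}-\widehat V_{\sigma\wedge\nu}\le\mathbb 1\{\sigma<T\}$, and the claim follows.

(c) If $\sigma<T$, then $\widehat V_\sigma\ge w(e_\sigma)$. The bracket in Eq. 5 is thus always at least $\min\{1,\sum_{t<T}w(e_t)\}$. By (a), $U^\pi\le\widehat V_0+(\widehat V_0+U^\pi)/4$. Similarly, Eq. 4 gives $\widehat V_0\le2U^{\widehat\pi}+(\widehat V_0+U^{\widehat\pi})/4$. Rearranging proves both claims. ∎

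## B PROOF OF LEMMA 3

A *chain* is a pointwise totally ordered family of measurable functions $\mathcal O\to[0,1]$ that contains $0$. We also require that the supremum and infimum of each nonempty subfamily be limits of monotone sequences from that subfamily. This holds for all the families used below.

**Lemma 4.** *Let $\mathcal H$ be a chain, $0<\kappa\le\theta\le1$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, all $h\le h'$ in $\mathcal H$ satisfy*
$$|(\widehat\alpha-\alpha)(h'-h)|\le\theta\,\alpha\big[(h'-h)^2\big]+\kappa\,\alpha h'+O\Big(\frac{\log(2/(\kappa\delta'))}{\theta N}\Big).$$

*Proof.* Put $k=\kappa/7$, $a_0=0$ and $a_j=(1+k)^{j-1}/(\theta N)$ for $j\ge1$. Let $\mathcal H_j=\{h\in\mathcal H:a_j\le\alpha h<a_{j+1}\}$. For nonempty $\mathcal H_j$, its infimum $\underline h_j$ and supremum $\overline h_j$ satisfy
$$\alpha(\overline h_j-\underline h_j)\le ka_j+1/(\theta N).$$

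Let $h\le h'$, with $h\in\mathcal H_i$ and $h'\in\mathcal H_j$. Then $i\le j$, and $\phi=h'-h$ lies between $\phi^-=(\underline h_j-\overline h_i)_+$ and $\phi^+=\overline h_j-\underline h_i$. These functions take values in $[0,1]$, and
$$\alpha(\phi^+-\phi^-)\le\omega:=2ka_j+2/(\theta N).$$

For a fixed $g$ with values in $[0,1]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives, for each sign,
$$\mathbb P\Big(\pm(\widehat\alpha-\alpha)g>\theta\,\alpha[g^2]+\frac{x}{\theta N}\Big)\le e^{-x}.$$
Apply the upper bound to $\phi^+$ and the lower bound to $\phi^-$, with $x=\lambda+k\theta Na_j\ge\lambda+k^2j$. Over all $i\le j$, the failure probability is at most
$$2e^{-\lambda}\sum_{j\ge0}(j+1)e^{-k^2j}\le8k^{-4}e^{-\lambda}.$$
Choose $\lambda=\log(8/(k^4\delta'))$. Outside the failure event,
$$|(\widehat\alpha-\alpha)\phi|\le\omega+\theta\big(\alpha[\phi^2]+2\omega\big)+ka_j+\frac\lambda{\theta N}\le\theta\,\alpha[\phi^2]+7k\,\alpha h'+\frac{\lambda+6}{\theta N}.\qquad∎$$

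A *ray* is a set $\{y\}\times J$, where $J$ is an initial or final interval of $[0,\infty)$. The indicators of rays form $2S$ chains. Set $\kappa=\varepsilon/(2S)$, and apply Lemma 4 to these chains at every $\theta=2^j\kappa\le1$. For nested rays $I\subseteq I'$ in one chain, we obtain
$$|(\widehat\alpha-\alpha)(I'\setminus I)|\le\theta\,\alpha(I'\setminus I)+\kappa\,\alpha(I')+\frac{\iota_0}{\theta N},\qquad\theta\in[\kappa,1].\tag{6}$$
Taking the smaller ray to be empty and halving $\theta$ gives
$$|(\widehat\alpha-\alpha)(I)|\le\theta\,\alpha(I)+\frac{2\iota_0}{\theta N},\qquad\theta\in[2\kappa,1].\tag{7}$$

Let $\eta=S^{-2}$. For every $v\in\eta\mathbb Z\cap[0,1]$, also apply Lemma 4 with $\theta=\varepsilon$ to the two chains
$$\{(V^\star[b]-v)_+\}_b\cup\{0\},\qquad\{(v-V^\star[b])_+\}_b\cup\{0\}.\tag{8}$$
For a suitable $\iota_0=O(\log\bar K)$, all these bounds hold with probability at least $1-\bar K^{-3}$. The last term for the chains in Eq. 8 is $\iota_0/(\varepsilon N)$.

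**Part (a).** We have
$$\Delta=\int_0^1\big(\mathbb 1\{\Delta>x\}-\mathbb 1\{\Delta<-x\}\big)\,dx.$$
By monotonicity, each of the two sets is a disjoint union of at most $S$ rays. Apply Eq. 7 with parameter $\theta(x+1/S)$ and integrate. The result is
$$|(\widehat\alpha-\alpha)f|\le\theta\,\alpha\Big[\frac{\Delta^2}2+\frac{|\Delta|}S\Big]+\frac{4S\iota_0\log(1+S)}{\theta N}.$$
This proves (a) when $C_0$ is large enough.

**Part (b).** Let $f^\star=V^\star[b]$ and $g=f-m+m^\star$. Then $(\widehat\alpha-\alpha)f=(\widehat\alpha-\alpha)g$. Choose $v_\pm\in\eta\mathbb Z$ such that $v_+-m^\star$ and $m^\star-v_-$ lie in $[\eta,2\eta]$. Put $F(x)=(x-v_+)_+-(v_--x)_+$, and decompose
$$g=\big(g-F(g)\big)+F(f^\star)+\big(F(g)-F(f^\star)\big).$$

The first term is $g$ clipped to $[v_-,v_+]$. Use the integral from part (a), now over $x\le2\eta$, and apply Eq. 7 with parameter $\varepsilon/S$. Its error is at most
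$$\frac\varepsilon S\,\alpha|\Delta|+\frac{8\iota_0}{\varepsilon N}.$$

Each half of the second term is zero or belongs to a chain in Eq. 8. Its error is at most $\varepsilon\,\alpha\Gamma(\Delta^\star)+2\iota_0/(\varepsilon N)$.

For the third term, write
$$(g-v_+)_+-(f^\star-v_+)_+=\int_{v_+}^{m^\star+1}\big(\mathbb 1\{g>v\}-\mathbb 1\{f^\star>v\}\big)\,dv.$$
For each $y$, the two level sets are rays in the same chain. Apply Eq. 6 with parameter $S\varepsilon$, and treat the lower half in the same way. The error is at most
$$S\varepsilon\,\alpha|F(g)-F(f^\star)|+\kappa\,\alpha(|\Delta|+|\Delta^\star|)+\frac{2\iota_0}{\varepsilon N}.$$
The function $F$ is $1$-Lipschitz and vanishes within distance $\eta$ of $m^\star$. Hence $|F(g)-F(f^\star)|\le\Psi(\Delta,\Delta^\star)$. Adding the three errors and using $12\iota_0\le\iota$ proves (b). ∎

## C PROOF OF THEOREM 1

We analyze the first $\bar K$ episodes and show that the algorithm stops earlier. We exclude six events, each of probability at most $1/\bar K$, and $6/\bar K\le\delta$. When $B=\infty$, the argument applies to the process with costs treated as zero. Lemmas 1 and 2 still allow its policies to observe the true costs.

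### C.1 Concentration

The length of a batch is fixed when it is opened, and each outcome is assigned to it before being observed. We may therefore draw all its entries independently at opening and reveal them as needed. At most $\bar K^2$ batches are opened. Except with probability $1/\bar K$, they all satisfy Lemma 3. Every model used is then $(1/32,\tau_1)$-accurate, and hence $(1/32,\tau)$-accurate.

Given the history when $s$ is settled, successive $s$-labels of $e$ are independent with a common law $p^s_e$. If $p=p_e^s(x)>0$, then $G=G(s,e,x)$ is geometric with mean $1/p$. Each of the events $pG<\bar K^{-2}$ and $pG>\bar K^2$ has probability at most $\bar K^{-2}$. There are at most $S^3A$ edges. Except with probability $1/\bar K$, every known edge therefore satisfies
$$\bar K^{-2}\le p_e^s(x)\,G(s,e,x)\le\bar K^2.\tag{9}$$

We will use the following bound three times. If $Z_k\in[0,1]$ are adapted with conditional means $\mu_k$, then $\exp\sum_k(\mu_k/2-Z_k)$ is a supermartingale. Except with probability $1/\bar K$, all partial sums satisfy
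$$\sum_k\mu_k\le2\sum_kZ_k+2\log\bar K.\tag{10}$$

### C.2 Settling states

When Rule 3 applies, Lemma 2(c) gives $\sup_\pi U^\pi\le2\rho$ in the current restriction. For a task with $r=0$, parts (a) and (b) of that lemma give
$$V_0^{\widehat\pi}\ge\tfrac34\widehat V_0-\tfrac52\rho,\qquad V_0^\star\le\tfrac54\widehat V_0+\tfrac52\rho .$$
Thus the access policy of a newly settled state $s$ succeeds with probability at least $\rho$.

By maximality of $\beta(s)$, for each $s'\in\mathcal X\setminus\mathcal D$ the payoff $\mathbb 1\{y=s',\,b>\beta(s)\}$ has empirical value below $5\rho$. Its true optimal value is at most $9\rho$. So any policy ends the current restricted episode in $\mathcal X\setminus\mathcal D$ with budget above $\beta(s)$ with probability at most $9S\rho$. At the last application of Rule 3, the same bound holds for ending there with nonnegative budget.

Now run any policy in the original process, and consider the first time it disagrees with the final restriction. There are two cases.

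- It enters an unsettled non-terminal state with nonnegative budget. This is the event bounded at the last application of Rule 3.
- It enters a settled state $s\ne s_0$ with budget above $\beta(s)$. No cap has reduced the budget earlier. In the restriction used just before $s$ was settled, the episode has therefore ended in $\mathcal X\setminus\mathcal D$ with budget above $\beta(s)$.

Rule 3 applies at most $S$ times, so disagreement has probability at most $9S^2\rho$. In the original process, the uncertainty with parameter $\tau_1$ is thus at most $2\rho+9S^2\rho\le\varepsilon$.

Let $M_1$ denote the counts at the end of Stage 1. Since $\tau_1\ge1$, every policy satisfies
$$\mathbb P\big(\text{some pair }e\text{ is played more than }M_1(e)\text{ times}\big)\le\varepsilon.\tag{11}$$

### C.3 Loops

Fix a settled state $s$ and the edges known at the start of an episode. Let $\bar p^{\,s}_e$ be $p^s_e$ conditioned on its known labels. A pair with no known label again moves to $s$. Define $q(e)$ in the same way as $\widehat q(e)$, but using $\bar p^{\,s}$.

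We use the forest formula for absorption probabilities (Freidlin & Wentzell, 1984, Chapter 6, Section 3). Consider a finite chain in which every state can reach an absorbing state. A forest chooses one outgoing edge at each non-absorbing state, without creating cycles. Its weight is the product of the chosen transition probabilities. The probability of absorption at $x'$ from $x$ is the total weight of forests leading from $x$ to $x'$, divided by the total weight of all forests. Rescaling any row leaves this ratio unchanged.

Fix a deterministic stationary policy, and start from a separate copy of $s$. Make $s$ and $\dagger$ absorbing, and then also make absorbing every state that cannot reach $\dagger$. These states are the same under $\bar p^{\,s}$ and $\widehat p^{\,s}$, because the supports agree. Each forest has at most $S$ edges. By Eq. 9, the two probabilities of hitting $\dagger$ differ by a factor of at most $\bar K^{4S}=R$.

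It follows that $\widehat q(e)\le Rq(e)$. Also, an excursion of the loop policy hits $\dagger$ under $\bar p^{\,s}$ with probability at most $R\widehat q(e)$.

**Claim 1.** *An episode of Rule 1 finds a new edge or fills its batch with probability at least $\rho/2$.*

Condition on success of the access policy. The episode then ends either at a terminal state or after spending more than $\beta(s)$. In both cases, the values of $\ell_s$ along the loop sum to at least $1$. So a label $\dagger$ appears with probability at least $1-\exp(-1)>5/8$.

A path along known edges is no more likely under $p^s$ than under $\bar p^{\,s}$. Hence the probability of reaching $\dagger$ along known edges within $L(e)$ excursions is at most $L(e)R\widehat q(e)\le1/8$. It is zero if $\widehat q(e)=0$. With probability at least $1/2$, either a new edge appears or $L(e)$ excursions are completed. This proves the claim.

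**Claim 2.** *Let $Y(e)$ count the plays of $e=(s,a)$, $s\in\mathcal D$, during the restricted part of a Stage 1 probe. Then $q(e)\,\mathbb E[Y(e)\mathbb 1\{\text{no new edge}\}]\le3$.*

Let $h(x)$ be the least probability under $\bar p^{\,s}$ of hitting $\dagger$ before $s$, with $h(s)=0$ and $h(\dagger)=1$. The Bellman inequality for $h$, together with $p^s\le\bar p^{\,s}$ on known edges, shows that $1-h$ is a supermartingale along an excursion when it is set to zero at a new edge. So, under any policy, a play of $e$ is followed by a return to $s$ along known edges without $\dagger$ with conditional probability at most $1-q(e)$.

Stop at the first new edge or at the end of the restricted episode. Each excursion started by $e$ before stopping contains a label $\dagger$ or the stopping step with conditional probability at least $q(e)$. At most one excursion contains the stopping step.

After the first visit to $s$, the restricted budget is at most $\beta(s)$. All subsequent steps except the last therefore have $\sum\ell_s\le1$. So the expected number of labels $\dagger$ in these excursions is at most $2$, and the claim follows.

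A probe is run only if $M(e)\ge L(e)$ for every pair at a settled state. In particular $\widehat q(e)>0$, and
$$1/q(e)\le R/\widehat q(e)\le8R^2(L(e)+1).$$
Apply Markov's inequality and a union bound. Except with probability $1/\bar K$, every Stage 1 probe that finds no new edge satisfies
$$Y(e)\le24\bar K^3R^2\,(L(e)+1)\quad\text{for all these pairs}.\tag{12}$$

### C.4 Counting episodes

An *epoch* is a maximal run of Stage 1 episodes that start with the same $\mathcal D$ and the same known edges. There are at most $2S^3A$ epochs. Within an epoch, $L$ is constant and $M$ is nondecreasing, so all loops precede all probes.

**Loops.** At most $SA+1$ loop episodes per epoch find a new edge or fill their batch. Claim 1 and Eq. 10 bound the total number of loop episodes by $O((S^4A^2+\log\bar K)/\rho)$.

**Stage 1 probes.** For a probe with parameter $\tau'$, define
$$Z=\min\Big\{1,\sum_{t<T}w(e_t)\Big\}\le\sum_e\min\{1,\ w(e)Y(e)\}.$$
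While one doubling batch for $e$ is open, the terms for $e$ sum to at most $2\tau'+1$. Indeed, the episodes that leave it unfilled contain at most $2M(e)$ plays, and the episode that fills it contributes at most $1$.

Fix an epoch and a pair, and exclude the last episode of the epoch. Suppose that the remaining probes fill $J\ge2$ doubling batches. Since $M(e)\ge L(e)$ at the first probe, the last of these batches has length at least $2^{J-1}(L(e)+1)$. All its entries come from those probes. By Eq. 12, $2^{J-1}\le24\bar K^4R^2$, so $J=O(S\log\bar K)$.

Summing over epochs and pairs gives
$$\sum Z=O\big(S^3A\cdot SA\cdot S\log\bar K\cdot\tau_1\big)=O(S^6A^2\iota\log\bar K).$$
By Lemma 2(c), each $Z$ has conditional mean at least $\rho/3$. Eq. 10 bounds the number of Stage 1 probes by $O(S^8A^2\iota\log\bar K/\varepsilon)$.

**Stage 2 probes.** Call a probe *ordinary* if $Y(e)\le M_1(e)$ for all $e$. By Lemma 2(c) and Eq. 11, the conditional mean of $Z\mathbb 1\{\text{ordinary}\}$ is at least $2\varepsilon-\varepsilon=\varepsilon$.

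Pairs with $M_1(e)=0$ contribute nothing to ordinary probes. For any other pair, $O(\log\bar K)$ doubling batches are used while $M(e)\le\bar KM_1(e)$. After that, the pair contributes at most $\tau/\bar K$ per ordinary probe. Thus
$$\sum Z\mathbb 1\{\text{ordinary}\}=O(SA\tau\log\bar K).$$
Eq. 10 bounds the length of Stage 2 by $O(SA\tau\log\bar K/\varepsilon)$.

For large $C$, the three bounds sum to less than $\bar K$, so the algorithm stops. Lemma 2(c) then bounds the uncertainty of every policy by $12\varepsilon$. An episode with budget $b\le B$ is an initial segment of one with budget $B$, so the bound holds for every such $b$. ∎

## D PROOF OF THEOREM 2

For $\varepsilon\le1/32$, we prove Eq. 2 with error $222\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. We work on the event of Theorem 1.

**Part (b).** Take $\tau=S\iota/\varepsilon$. By Lemma 3(a), the model is $(\varepsilon,\tau)$-accurate, a property that does not involve the task. For every task, policy and finite $b\le B$, Lemma 2(a) gives $\Xi^\pi(s_0,b)\le11\varepsilon$. Lemma 2(b) gives Eq. 2 with error $46\varepsilon$. Theorem 1 gives the number of episodes.

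**Part (a).** If $\varepsilon>S^{-6}/32$, then $S^2A/\varepsilon^2\le32S^8A/\varepsilon$, and part (b) suffices. Assume that $\varepsilon\le S^{-6}/32$, and take $\tau=\iota/\varepsilon\ge\tau_1$. By Lemma 3(a), the model is $(S\varepsilon,\tau)$-accurate.

*Coarse bounds.* Let $g=\widehat V-V^\star$. From every configuration $z$, Lemma 2 gives $\Xi^\pi(z)\le1$ and
$$|g(z)|\le8S\varepsilon+2U^{\widehat\pi}(z)+2U^{\pi^\star}(z).\tag{13}$$
Let $\widehat\Delta_t$ and $\Delta^\star_t$ be the increments of $\widehat V_t$ and $V^\star_t$. The process $V_t^\star$ is a supermartingale under every policy. Lemma 1 and Eq. 3 therefore give, from every starting configuration,
$$\mathbb E\sum_{t<\sigma}\big(\Gamma(\widehat\Delta_t)+\Gamma(\Delta_t^\star)\big)\le12,\qquad\mathbb E\sum_{t<\sigma}\big(|\widehat\Delta_t|+|\Delta^\star_t|\big)\le12S.\tag{14}$$

*The two values rarely separate.* Fix a policy $\pi$ and a starting configuration $(s_0,b)$. Let $\nu$ be the first $t<T$ with $|g(z_t)|>S^{-4}$, or $\infty$ if there is none. Note that $g(z_T)=0$.

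Following $\pi$ until $\nu$ and then switching to $\pi'$ defines a policy. Its uncertainty is at least $\mathbb E[\mathbb 1\{\nu<\infty\}U^{\pi'}(z_\nu)]$, so this expectation is at most $12\varepsilon$. Apply this to $\pi'=\widehat\pi$ and $\pi'=\pi^\star$ in Eq. 13. We obtain
$$(S^{-4}-8S\varepsilon)\,\mathbb P(\nu<\infty)\le48\varepsilon.$$
Since $8S\varepsilon\le S^{-4}/2$, it follows that $\mathbb P(\nu<\infty)\le96S^4\varepsilon\le3S^{-2}$.

*The refined error.* Put $\Psi_t=\Psi(\widehat\Delta_t,\Delta_t^\star)$. We split the steps $t<\sigma$ into three groups.

- If $t+1<\nu$, then $|\widehat\Delta_t-\Delta^\star_t|\le2S^{-4}$. Hence $\Psi_t\le2S^{-2}(|\widehat\Delta_t|+|\Delta_t^\star|)$. By Eq. 14, these steps contribute at most $24/S$ in expectation.
- The step with $t+1=\nu$ contributes at most $2\,\mathbb P(\nu<\infty)$.
- For $t\ge\nu$, apply Eq. 14 conditionally from $z_\nu$. Restarting the sum that defines $\sigma$ can only delay it. These steps contribute at most $12S\,\mathbb P(\nu<\infty)$.

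Thus $\mathbb E\sum_{t<\sigma}\Psi_t\le63/S$. At each $t<\sigma$, apply Lemma 3(b) with $f=\widehat V[b_t]$, $m=\widehat V_t$, $m^\star=V^\star_t$ and budget $b_t$. Its last term equals $w(e_t)$. Summing gives
$$\Xi^\pi(s_0,b)\le2\varepsilon\cdot12+S\varepsilon\cdot\frac{63}S+12\varepsilon=99\varepsilon .$$
This holds for every policy and every finite $b\le B$. Lemma 2(b) now gives Eq. 2 with error $222\varepsilon$. Theorem 1 with $\tau=\iota/\varepsilon$ gives the number of episodes. ∎

## E PROOF OF PROPOSITION 1

(a) All costs are zero. From $s_0$, the process moves uniformly to one of $n=S-3$ states, and the next action leads to success or failure. At each of these states, one independently and uniformly chosen action succeeds with probability $1/2+\gamma$, where $\gamma=8\varepsilon$. The other actions succeed with probability $1/2$.

Fix such a state $s$, and compare with the environment that has no better action at $s$. In that environment, let $n_a$ be the expected number of plays of $(s,a)$, so that $\sum_an_a\le K/n$. Each play of the altered action contributes at most $4\gamma^2$ to the relative entropy. By Pinsker's inequality, the returned policy selects the better action with probability at most
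$$\frac1A+\frac1A\sum_a\sqrt{2\gamma^2n_a}\le\frac12+\gamma\sqrt{\frac{2K}{nA}}.$$
If $K\le nA/(32\gamma^2)$, the expected optimality gap is at least $\gamma/4$. The gap is at most $\gamma$, so it exceeds $\gamma/8=\varepsilon$ with probability at least $1/7>1/8$.

(b) Let $k$ be even. List the $k$-element subsets of $\{0,\dots,2k-1\}$ as $Z_0,\dots,Z_{J-1}$, and set $B=2kJ-1$. There is one non-terminal state. Its first action stays there and costs $2k$. Its second action terminates, with a cost drawn uniformly from an unknown subset $Z$ in the list. Let $r=0$, and define the terminal payoff by
$$u(s_\perp,\,B-2kj-i)=\mathbb 1\{i\in Z_j\},\qquad0\le j<J,\quad0\le i<2k.$$
Waiting $j$ times and then terminating has value $|Z\cap Z_j|/k$, so the optimal value is $1$.

Choose $Z$ uniformly. Each episode reveals at most one of its elements, and every unrevealed element belongs to $Z$ with conditional probability at most $1/2$. If $K\le k/2$, the returned policy therefore has expected value at most $3/4$. Its gap exceeds $1/8$ with probability at least $1/7$. Since $B\le2k\,4^k$, we need $K=\Omega(\log B)$. ∎
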